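# Regret with Rolling Window for Arbitrary Losses: The Price of Forgetting Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner deployed on an endless stream should be judged on recent data. Regret with rolling window does this by taking the worst regret over all stretches of $T$ consecutive rounds. We determine how much harder this criterion is than standard regret. For every family of convex losses on a compact convex set, the minimax standard regret $V(T)$ and the minimax regret with rolling window $R(T)$ satisfy
$$V(T)\le R(T)\le C\,V(T)\log\log T,$$
where $C$ is an absolute constant. Nothing is assumed about dimension, range, gradients or curvature, and the bound extends to randomized learners with non-convex losses. The iterated logarithm is necessary, even for one fixed family of bounded Lipschitz quadratic losses. We also characterize the standard regret rates that carry over to rolling windows with only a constant loss. They include every rate $T^\alpha\log^\beta T$.

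## 1 Introduction

Online learning theory describes how well one can predict over $T$ rounds when learning and evaluation begin at the same moment. On a stream that never ends, the two moments differ. The period of interest may follow an arbitrarily long and misleading past, and the learner is not told when it begins.

Fang and Klabjan [9] formalized this situation as regret with rolling window. They proved $\mathcal O(\sqrt T)$ bounds for gradient methods with a constant stepsize, both for convex losses and for a probabilistic model of a two-layer ReLU network. These bounds have the order familiar from the standard setting. This raises a general question: *if a problem can be learned at some rate from a known starting time, can it be learned at the same rate on every window of an infinite stream?*

The known general reductions do not settle the question. They add a term of order $\sqrt{T\log T}$, which destroys every faster rate, unless the losses have a property such as exp-concavity. One might also expect an unavoidable factor $\log T$, since naming the start of a window takes $\log_2T$ bits. We show that the worst-case factor is exactly of order $\log\log T$.

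The reason is that the bits have different prices. We prove that a standard regret of $V(T)$ forces one bit of advice, used during $N\le T$ rounds, to be worth only $\mathcal O(V(T)/\log(eT/N))$. The $i$-th most significant bit of the starting time is needed during roughly $T/2^i$ rounds. It therefore costs $\mathcal O(V(T)/i)$, and the total is a harmonic sum with $\log_2T$ terms.

Our contributions are the following.

- We prove $R(T)\le CV(T)\log\log T$ for every convex game. We also prove that every such game has $R(T)\le CV(T)$ for infinitely many $T$.
- We construct one game with bounded Lipschitz losses in which $R(T)\ge cV(T)\log\log T$ for infinitely many $T$.
- We give an explicit formula that turns any standard regret bound into a rolling-window bound. The overhead in this formula is optimal for every rate, already among games with two loss functions.
- We apply the results to non-convex losses and to two-layer networks with the exact ReLU activation.

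The results concern attainable regret under full information. Our algorithms know the loss family and the window size, and we make no claim about their running time.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithms and the theorems, and Section 5 treats non-convex losses. The proofs of the theorems are in the appendix.

## 2 Related Work

***Adaptive regret:*** Hazan and Seshadhri [11] introduced the maximum regret over all subintervals of a finite horizon. Its minimax value is within a factor two of $R(T)$, so our theorems apply to it as well. Their reduction adds $\mathcal O(\log T)$ for exp-concave losses. For general bounded losses, Daniely, Gonen and Shalev-Shwartz [6] gave a reduction that handles all interval lengths at once. Jun et al. [13] lowered its overhead to $\mathcal O(\sqrt{|I|\log s})$ on an interval $I$ ending at time $s$. See [18] for a recent account. To our knowledge, no earlier result preserves rates below $\sqrt T$ without a structural assumption on the losses.

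***Lower bounds:*** Panigrahy and Popat [15] observed that no algorithm has regret $\mathcal O(\sqrt{|I|})$ on all intervals simultaneously, because gains on rare blocks must be repaid on other blocks. Our Lemma 8 develops this idea across many scales. For the mix loss, the results of Adamskiy et al. [2] give adaptive regret of order $\log T$ although the standard regret is constant. There the learner uses mixtures but is compared only with single experts. Our theorem shows that a gap of this size is impossible when the learner is compared with its own action set, as in online convex optimization.

***Minimax duality and mixability:*** Abernethy et al. [1] related minimax regret to the curvature of the Bayes risk. Mixability and the aggregating algorithm are due to Vovk [17]. Van Erven et al. [7] used minimax arguments to connect approximate mixability with conditions for fast statistical rates. Our Lemmas 4 and 5 go in the converse direction: a regret bound alone implies approximate mixability, with a logarithmic gain. Lemma 7 is a minimax form of the device of letting a sleeping expert copy the learner [5, 10].

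## 3 Regret with Rolling Window

A *game* consists of an action set $X$ and a nonempty family $\mathcal F$ of loss functions $f:X\to\mathbb R$. In round $t$ an algorithm chooses $x_t\in X$ as a function of $f_1,\dots,f_{t-1}$ and then observes $f_t\in\mathcal F$. Its regret on a window $I$ is
$$\mathrm{Reg}(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in X}\sum_{t\in I}f_t(u).$$
We compare the two minimax values
$$V(T)=\inf_{\text{algorithm}}\ \sup_{f_1,\dots,f_T}\mathrm{Reg}([1,T]),\qquad R(T)=\inf_{\text{algorithm}}\ \sup_{f_1,f_2,\dots}\ \sup_{p\ge1}\ \mathrm{Reg}([p,p+T-1]).$$
The second is the criterion of [9], with windows of $T$ rather than $T+1$ rounds. Clearly $V(T)\le R(T)$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\log$ is the natural logarithm.

## 4 Convex Setting

### 4.1 Algorithms

We first solve an auxiliary problem. Before each of $N$ rounds, the learner is shown an arbitrary action $a_t\in X$, called the advice. It competes with every sequence that follows the advice for a while and then switches to a fixed action. Let $S(N)$ be the least number $\rho$ for which some algorithm guarantees
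$$\sum_{t=1}^N f_t(x_t)\le\sum_{t<s}f_t(a_t)+\sum_{t=s}^Nf_t(u)+\rho\qquad\text{for all }1\le s\le N,\ u\in X. \tag{1}$$

The basic component is the aggregating algorithm with a small slack in each round. The main difficulty is to show that step 3 is feasible for a small value of $B$.

> **Algorithm 1: Merge$(N,B)$.** Set $\beta=4B$ and $\pi_1=\pi_2=1/2$. In each round $t\le N$:
> 1. Receive two proposed actions $a^1,a^2$.
> 2. Define $M(f)=-\beta\log\big(\pi_1e^{-f(a^1)/\beta}+\pi_2e^{-f(a^2)/\beta}\big)$ for $f\in\mathcal F$.
> 3. Play an action $x_t$ with $f(x_t)\le M(f)+2B/N$ for all $f\in\mathcal F$.
> 4. Observe $f_t$ and multiply each $\pi_i$ by $e^{(M(f_t)-f_t(a^i))/\beta}$.

The second algorithm locates the switching time recursively. Switch$(1)$ plays a minimax action for one round.

> **Algorithm 2: Switch$(N)$**, built from Switch$(n)$ for powers of two $n<N$.
> 1. Divide the rounds into $N/n$ blocks of length $n$.
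> 2. Create one candidate per block. It copies the advice before its block and runs Switch$(n)$ inside it. On the remaining rounds it runs a fresh minimax algorithm for standard regret.
> 3. Combine the candidates by a balanced binary tree of copies of Merge.

Finally, a minimax argument removes the advice (Lemma 7). It yields an algorithm with regret at most $S(N)$ on every subinterval of $[1,N]$, which we restart every $N$ rounds.

### 4.2 Analyses

**Assumption 1:**

1. $X$ is a nonempty compact convex subset of a Hausdorff topological vector space.
2. Every $f\in\mathcal F$ is convex and lower semicontinuous.
3. $V(1)<\infty$.

The last condition only excludes games in which all the values are infinite.

We index horizons by their binary logarithms. A *rate* is a nondecreasing function $r:\{0,1,2,\dots\}\to(0,\infty)$. For a rate $r$, define
$$w(k)=\inf_{b\ge k}\frac{r(b)}{b-k+1},\qquad r^*(d)=r(d)+\sum_{k=0}^dw(k). \tag{2}$$

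**Theorem 1.** *If Assumption 1 holds and $V(2^k)\le r(k)$ for all $k\ge0$, then $R(2^d)\le C\,r^*(d)$ for all $d\ge0$.*

The proof is in Appendix B. Suppose that the Bayes risk bends between two nearby distributions of losses. An adversary who draws losses from a random mixture of the two can then charge the learner once for every doubling of time. A bound on $V(2^b)$ therefore limits the bending that matters over $2^k$ rounds, with a gain of $b-k+1$. It follows that each level of the tree in Switch$(2^k)$ costs $\mathcal O(w(k))$. A suitable choice of block lengths gives (2).

**Theorem 2.** *Every game satisfying Assumption 1 has the following properties.*

1. *$R(T)\le C\,V(T)\log\log T$ for all $T\ge16$.*
2. *$R(T)\le C\,V(T)$ for infinitely many $T$.*
3. *If $V(T)=\mathcal O(T^\alpha\log^\beta T)$ with $\alpha,\beta\ge0$, then $R(T)=\mathcal O(T^\alpha\log^\beta T)$. The implied constant grows by a factor depending only on $\alpha$ and $\beta$.*

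This is also proved in Appendix B. For an example, take linear losses $\langle g,x\rangle$ on the Euclidean unit ball, with $\|g\|\le1$ and first coordinate $g_1\ge1/2$. Following the leader has standard regret $\mathcal O(\log T)$ [12]. These losses are not exp-concave, and the general reduction of [13] gives $\mathcal O(\sqrt{T\log T})$ on rolling windows. Theorem 2 gives $\mathcal O(\log T)$.

Parts 2 and 3 might suggest that the factor in part 1 can be removed. It cannot.

**Theorem 3.** *There is a compact convex subset of a Hilbert space and a family of $1$-Lipschitz convex quadratic losses on it, with values in $[0,1]$, such that*
$$R(T)\ge c\,V(T)\log\log T>0\qquad\text{for infinitely many }T.$$

The proof is in Appendix C. At a suitable horizon $T$, the game has $m\asymp\log\log T$ types of losses, each with its own time scale. An adversary can make the learner late in detecting a change once at every scale, all within one window and against one comparator. Under standard regret these delays do not add up. Changing the type of loss rotates the best action, and the learner gains enough from tracking this rotation to pay for the delays.

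Our last theorem shows that (2) is the right formula for every rate. Since $V(2T)\le2V(T)$ always holds, we consider rates with the same property.

**Theorem 4.** *Let $r$ be a rate with $r(k+1)\le2r(k)$ for all $k$. For every $d$ there is a finite-dimensional game satisfying Assumption 1, with at most two loss functions, such that*
$$V(2^b)\le r(b)\ \text{ for all }b\ge0,\qquad R(2^d)\ge c\,\big(r^*(d)-13r(d)\big).$$

The proof is in Appendix D. Say that such a rate is *preserved* if there is a constant $C_r$ such that every game with $V(2^k)\le r(k)$ for all $k$ has $R(2^d)\le C_r\,r(d)$ for all $d$. Theorems 1 and 4 give a complete criterion:
$$r\text{ is preserved}\quad\Longleftrightarrow\quad\sum_{k=0}^d\ \inf_{b\ge k}\frac{r(b)}{b-k+1}=\mathcal O(r(d)).$$

## 5 Non-Convex Losses and Two-Layer ReLU Neural Network

Convexity is unnecessary if the learner may randomize. Let $\Omega$ be a compact metric space of parameters with any family of continuous losses. Take $X$ to be the probability measures on $\Omega$ with the weak topology, and replace each loss by its expectation. The new losses are continuous and affine, and their sums are minimized at point masses. Theorems 1 and 2 thus hold for expected regret on streams fixed in advance, whenever $V(1)<\infty$. This covers networks of any fixed architecture with bounded weights.

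For two layers we can state an explicit bound. Let the inputs $z$ lie in the unit ball of $\mathbb R^n$, and let $\mathcal N$ be the set of signed neurons $z\mapsto\pm\max(0,\langle\omega,z\rangle)$ with $\|\omega\|\le1$. Let $X$ be the closed convex hull of $\mathcal N$ in the uniform norm. It is compact by the Arzelà–Ascoli theorem. It contains every network $\sum_jv_j\max(0,\langle\omega_j,z\rangle)$, of any width, with $\sum_j|v_j|\|\omega_j\|\le1$. Let the losses be $f_t(h)=\ell_t(h(z_t))$, where $\ell_t$ is convex and $1$-Lipschitz.

The class $\mathcal N$ has uniform covering numbers $N(\epsilon)\le2(3/\epsilon)^n$. By the sequential entropy bound of [16], the regret against $\mathcal N$ for linear losses $h\mapsto g_th(z_t)$ with $|g_t|\le1$ is at most $C\sqrt T\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon$. Playing the mean predictor and linearizing $\ell_t$ gives $V(T)\le C\sqrt{nT}$. By Theorem 2,
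$$R(T)\le C\sqrt{nT}.$$
The square-root rate sought in [9] is therefore attainable for the exact activation, with no realizability or angle condition. The predictor lies in $X$ and may have infinite width. It is not produced by gradient descent on the weights.

## 6 Appendix

### A  Preliminaries

**Lemma 1** (minimax theorem [8]). *Let $\mathcal G$ be a family of real-valued, convex, lower semicontinuous functions on a nonempty compact convex set. If every finite convex combination of members of $\mathcal G$ has minimum at most $\rho$, then there is a point at which all members are at most $\rho$.*

The set of algorithms is a product of copies of $X$, one for each history, so it is compact and convex. The regret on a fixed sequence is a convex, lower semicontinuous function of the algorithm. In particular, the infima defining $V(T)$ and $S(T)$ are attained.

**Lemma 2.** *Fix an algorithm, losses $f_1,\dots,f_t$ and a starting time $p\le t$. There is a choice of $f_{t+1}$ with $\mathrm{Reg}([p,t+1])\ge\mathrm{Reg}([p,t])$.*

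*Proof.* Let $u$ minimize $\sum_{i=p}^tf_i$. Some $i\in[p,t]$ has $f_i(x_{t+1})\ge f_i(u)$. Take $f_{t+1}=f_i$. ∎

A worst-case regret bound for a window therefore also holds for its initial segments. Hence $V$ and $R$ are nondecreasing, and a rolling-window bound for size $T$ covers all shorter windows. Restarting gives $V(2T)\le2V(T)$.

**Lemma 3** ([4, Section 3.3]). *Suppose that the losses $g_t$ on an interval satisfy $g_t''\ge\eta(g_t')^2$. Give experts prior weights $\pi_i$ of total at most one. At every time, the exponentially weighted average with parameter $\eta$ has regret at most $\eta^{-1}\log(1/\pi_i)$ against expert $i$.*

### B  Regret with Rolling Window Analysis of Merge and Switch

All distributions in this section have finite support. For distributions $p,q$ on $\mathcal F$, put $p_\theta=(1-\theta)p+\theta q$ and
$$H(p)=\min_{x\in X}\mathbb E_{f\sim p}f(x),\qquad J(p,q)=H(p_{1/2})-\frac{H(p)+H(q)}2,$$
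$$\delta(p,q)=\sum_f\frac{(p(f)-q(f))^2}{p(f)+q(f)}.$$
The Bayes risk $H$ is concave, so $J\ge0$. Also $0\le\delta\le2$.

**Lemma 4.** *For all integers $0\le k\le b$ and all $p,q$,*
$$J(p,q)\le\frac{C\,V(2^b)}{b-k+1}\big(\delta(p,q)+2^{-k}\big).$$

*Proof.* Write $T=2^b$ and $V=V(T)$, and fix an algorithm attaining $V$. When the losses are independent with law $p$, let $e_t(p)=\mathbb Ef_t(x_t)-H(p)\ge0$. The expected loss of the best action in hindsight is at most $TH(p)$. Therefore
$$\sum_{t=1}^Te_t(p)\le V. \tag{3}$$

*A two-point bound.* We use Le Cam's argument. The excess risks of any action under $p$ and under $q$ are nonnegative, and their sum is at least $2J(p,q)$. Thus $e_t(p)+e_t(q)\ge2J(p,q)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the two laws of the first $t-1$ losses. The Hellinger bound for product measures gives
$$\mathrm{TV}^2\le(t-1)\sum_f\big(\sqrt{p(f)}-\sqrt{q(f)}\big)^2\le(t-1)\delta(p,q).$$
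Consequently,
$$(t-1)\delta(p,q)\le\tfrac14\quad\Longrightarrow\quad e_t(p)+e_t(q)\ge J(p,q). \tag{4}$$
Let $j(s)=\sup\{J(p,q):\delta(p,q)\le s\}$. If $s\le4/T$, then (4) applies to at least $T/16$ rounds, and (3) yields
$$j(s)\le32V/T. \tag{5}$$

*The middle of a segment.* Let $1/T\le s\le2$ and $\delta(p,q)\le s$. The function $\phi(\theta)=H(p_\theta)$ is concave. Let $\alpha_0$ and $\alpha_1$ be the slopes of its chords over $[\frac18,\frac14]$ and $[\frac34,\frac78]$, respectively.

For $\theta\in[\frac1{16},\frac{15}{16}]$ we have $p_\theta\ge(p+q)/16$. Hence $\delta(p_{\theta-h},p_{\theta+h})\le32h^2s$ for $0<h\le\frac1{16}$. Cancellation and concavity give
$$\begin{aligned}
2\int_{1/16}^{15/16}J(p_{\theta-h},p_{\theta+h})\,d\theta
&=\int_{1/16}^{1/16+h}[\phi(\theta)-\phi(\theta-h)]\,d\theta-\int_{15/16-h}^{15/16}[\phi(\theta+h)-\phi(\theta)]\,d\theta\\
&\ge h^2(\alpha_0-\alpha_1).
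\end{aligned}$$
In round $t$ choose $h^2=1/(256\max(1,ts))$. Then (4) applies to each pair $p_{\theta-h},p_{\theta+h}$, so
$$2\int_0^1e_t(p_\theta)\,d\theta\ge\frac{\alpha_0-\alpha_1}{512\max(1,ts)}.$$
Since $s\le2$,
$$\sum_{t=1}^T\frac1{\max(1,ts)}\ge\frac13\int_0^T\frac{dx}{\max(1,xs)}=\frac{\log(eTs)}{3s}.$$
Summing over $t$ and using (3), we obtain
$$\alpha_0-\alpha_1\le\frac{3072\,Vs}{\log(eTs)}. \tag{6}$$

*The ends of the segment.* By definition, $\phi(\frac18)-\phi(0)=\alpha_0/8+2J(p_0,p_{1/4})$. By concavity, $\phi(\frac12)-\phi(\frac18)\le3\alpha_0/8$. Adding these relations and their counterparts at the other end gives
$$J(p,q)\le\frac{\alpha_0-\alpha_1}4+J(p_0,p_{1/4})+J(p_{3/4},p_1).$$
Both pairs on the right have $\delta\le s/4$, by convexity of $\delta$. Together with (6), this shows that
$$j(s)\le\frac{768\,Vs}{\log(eTs)}+2j(s/4). \tag{7}$$

*Solving the recursion.* Put $\ell(s)=3+\log_4(Ts)\le3\log(eTs)$ and $C_0=6912$. We claim that $j(s)\le C_0Vs/\ell(s)$ for $s\in[1/T,2]$. For $s<4/T$ this follows from (5). Otherwise $\ell(s)\ge4$, and (7) with induction on $\lfloor\log_4(Ts)\rfloor$ gives
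$$j(s)\le\frac{2304\,Vs}{\ell(s)}+\frac{C_0Vs}{2(\ell(s)-1)}\le\Big(2304+\frac23C_0\Big)\frac{Vs}{\ell(s)}=\frac{C_0Vs}{\ell(s)}.$$
Finally, take $s=\max(\delta(p,q),2^{-k})$, for which $\ell(s)\ge(b-k+1)/2$. ∎

**Lemma 5.** *Suppose that $B>0$ and $J(p,q)\le B(\delta(p,q)+1/N)$ for all $p,q$. Then step 3 of Merge$(N,B)$ is always feasible, and the total loss of Merge exceeds that of either proposed sequence by at most $5B$.*

*Proof.* Let $\mathrm{Ent}$ denote Shannon entropy. The inequality $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$ implies
$$\mathrm{Ent}(p_{1/2})-\tfrac12\big(\mathrm{Ent}(p)+\mathrm{Ent}(q)\big)\ge\delta(p,q)/4.$$
With $\beta=4B$, the function $\Psi=H-\beta\,\mathrm{Ent}$ therefore satisfies $\Psi(p_{1/2})\le\frac12(\Psi(p)+\Psi(q))+B/N$.

We pass from midpoints to general mixtures as in [14]. The function $g(\theta)=\Psi(p_\theta)-(1-\theta)\Psi(p)-\theta\Psi(q)$ is bounded and vanishes at $0$ and $1$. Every $\theta$ is the midpoint of an endpoint and another point of $[0,1]$. Hence $\sup g\le\frac12\sup g+B/N$, that is,
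$$\Psi(p_\theta)\le(1-\theta)\Psi(p)+\theta\Psi(q)+2B/N. \tag{8}$$

Now fix a round and a distribution $p$. Let $\pi_i(f)=\pi_ie^{(M(f)-f(a^i))/\beta}$ be the updated weights, which sum to one. Put $\bar\pi_i=\mathbb E_p\pi_i(f)$ and $p^i(f)=p(f)\pi_i(f)/\bar\pi_i$, so that $p=\bar\pi_1p^1+\bar\pi_2p^2$. Average the identity $M(f)=f(a^i)+\beta\log(\pi_i(f)/\pi_i)$ under the joint law $p(f)\pi_i(f)$. This gives
$$\begin{aligned}
\mathbb E_pM(f)&=\sum_i\bar\pi_i\,\mathbb E_{p^i}f(a^i)+\beta\Big(\mathrm{Ent}(p)-\sum_i\bar\pi_i\mathrm{Ent}(p^i)\Big)+\beta\,\mathrm{KL}(\bar\pi\|\pi)\\
&\ge\sum_i\bar\pi_i\Psi(p^i)+\beta\,\mathrm{Ent}(p)\ \ge\ H(p)-2B/N,
\end{aligned}$$
where the last step is (8). Lemma 1, applied to the functions $x\mapsto f(x)-M(f)$, proves feasibility.

The values $M(f_t)$ telescope. Their sum is $-\beta\log(\frac12e^{-L_1/\beta}+\frac12e^{-L_2/\beta})$, where $L_i$ is the total loss of sequence $i$. The regret is thus at most $\beta\log2+2B\le5B$. ∎

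**Lemma 6.** *Under the conditions of Theorem 1, $S(1)\le r(0)$, and for $0\le j<k$,*
$$S(2^k)\le S(2^j)+r(k)+C(k-j)\,w(k).$$

*Proof.* For $N=1$, condition (1) is standard regret, so $S(1)=V(1)$.

For the recursion, run Algorithm 2 with $N=2^k$ and $n=2^j$, using an algorithm that attains $S(n)$ inside the blocks. Fix $s$ and $u$ in (1), and consider the candidate whose block contains $s$. Its excess loss over the comparator in (1) is zero before that block, at most $S(n)$ inside it, and at most $V(N)\le r(k)$ after it.

For any $b\ge k$, Lemma 4 allows $B=Cr(b)/(b-k+1)$ in Lemma 5. The tree has depth $k-j$, so it adds at most $5B(k-j)$. Take the infimum over $b$. ∎

**Lemma 7.** *$R(N)\le2S(N)$.*

*Proof.* Fix a finitely supported distribution of tuples $(f_1,\dots,f_N,s,u)$ with $1\le s\le N$. Define the advice $a_t$ to be a minimizer of
$$x\mapsto\mathbb E\big[\mathbf 1\{t<s\}f_t(x)\mid f_1,\dots,f_{t-1}\big],$$
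and define it arbitrarily on histories of probability zero. Feed this advice to an algorithm attaining $S(N)$. The advice depends only on past losses, so the result is an ordinary algorithm.

By the choice of $a_t$, we have $\mathbb E[\mathbf 1\{t<s\}(f_t(x_t)-f_t(a_t))]\ge0$ for every $t$. Taking expectations in (1) gives
$$\mathbb E\sum_{t=s}^N\big(f_t(x_t)-f_t(u)\big)\le S(N).$$
Such an algorithm exists for every distribution. By Lemma 1 on the space of algorithms, a single algorithm has $\mathrm{Reg}([s,N])\le S(N)$ for all $s$ and all loss sequences. By Lemma 2, it has the same bound on every subinterval of $[1,N]$.

Restart this algorithm every $N$ rounds. A window of size $N$ meets at most two runs. ∎

#### Proof of Theorem 1

We descend from the exponent $d$ to $0$. At an exponent $k\ge1$, let $\tau=\lfloor r(k)/w(k)\rfloor\ge1$, with $\tau=\infty$ if $w(k)=0$, and move to $j=\max(0,k-\tau)$. Lemma 6 gives
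$$S(2^k)\le S(2^j)+Cr(k). \tag{9}$$

Suppose that $j>0$, so that $k-j=\tau$. We claim that $w(i)\ge r(j)/(3\tau)$ for $j<i\le k$. If $i\le b<k$, then $r(b)/(b-i+1)\ge r(j)/\tau$. If $b\ge k$, then $r(k)/w(k)\le2\tau$ implies
$$b-i+1\le(b-k+1)+\tau\le\frac{r(b)}{w(k)}+\tau\le3\tau\,\frac{r(b)}{r(k)}.$$
The two cases prove the claim. Summing over $i$ gives
$$r(j)\le3\sum_{j<i\le k}w(i). \tag{10}$$

Now add (9) along the descent. The first step costs $Cr(d)$. The cost of each later step is bounded by (10) for the preceding step, and the ranges of $i$ are disjoint. Hence $S(2^d)\le Cr^*(d)$, and Lemma 7 completes the proof. ∎

#### Proof of Theorem 2

If $V(1)=0$, one action minimizes all losses and $R=V=0$. Otherwise, for parts 1 and 2, scale the losses so that $V(1)=1$ and put $r(k)=V(2^k)$.

*Part 1.* For $k\le d$ we have $w(k)\le r(d)/(d-k+1)$. Thus $r^*(d)\le r(d)(2+\log(d+1))$. Choose $d$ with $2^{d-1}<T\le2^d$, and use $R(T)\le R(2^d)$ and $r(d)\le2V(T)$.

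*Part 2.* Set $r(k)=0$ for $k<0$, and let $h\ge1$ be an integer. In (2), use $b=d+h$ when $d-2h<k\le d$. For $i\ge0$, use $b=d-2^ih$ when $d-2^{i+2}h<k\le d-2^{i+1}h$. This gives
$$\sum_{k=0}^dw(k)\le2r(d+h)+2\sum_{i\ge0}r(d-2^ih). \tag{11}$$
If $r$ is bounded, the choice $h=d+1$ proves the claim for all large $d$.

Otherwise let $d_j$ be the least exponent with $r(d_j)\ge2^j$. Since $r$ at most doubles in one step, $r(d_j)<2^{j+1}$ and $h_j=d_{j+1}-d_j\ge1$. The sequence $2^jh_j$ is unbounded, so infinitely many $j$ satisfy $2^jh_j\ge2^ih_i$ for all $i\le j$.

For such a $j$, take $d=d_j$ and $h=h_j$. For $0\le i\le j$,
$$d-d_{j-i}=\sum_{l=1}^ih_{j-l}\le h\sum_{l=1}^i2^l<2^{i+1}h.$$
Hence $r(d-2^{i+1}h)<2^{j-i}$, and these terms vanish for $i\ge j$. Moreover, $r(d-h)\le r(d)$ and $r(d+h)<2^{j+2}$. The right side of (11) is therefore at most $Cr(d)$.

*Part 3.* Take $r(k)$ to be a multiple of $2^{\alpha k}(k+1)^\beta$. If $\alpha>0$, use $w(k)\le r(k)$ and sum a geometric series. If $\alpha=0$, use $w(k)\le r(2d)/(d+1)$ for $k\le d$. ∎

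### C  Analysis of a Game with an Iterated-Logarithm Gap

Fix a sufficiently large integer $m$. Put $\Lambda=2^{10}$, $T=\Lambda^{8\cdot4^m}$ and $U=16^m$. Thus $m\asymp\log\log T$ and $U\asymp\log^2T$. For $i=1,\dots,m$, define
$$k_i=2^{2m-i},\qquad n_i=T\Lambda^{-4k_i},\qquad B_i=\frac U{k_i},\qquad\sigma_i=\frac{B_i}{\sqrt{n_i}},\qquad c_i=\frac{B_i}{n_i}.$$
Write $B=B_m=8^m$. We have
$$n_i\ge T^{3/4},\qquad\sum_iB_i\le2B,\qquad\sigma_i^2=B_ic_i,\qquad4c_i\le\sigma_i\le BT^{-3/8}.$$

The game $\mathcal G_m$ has the action set $X_m=\{(\theta,z)\in\mathbb R\times\mathbb R^m:\|z\|\le\theta\le1\}$ and the losses
$$f_{i,\epsilon}(\theta,z)=\tfrac12-\epsilon\sigma_i\theta+c_i(\theta^2+\theta-z_i),\qquad1\le i\le m,\quad\epsilon=\pm1.$$
We call $i$ the type of the loss. Each $f_{i,\epsilon}$ is convex and $2\sigma_i$-Lipschitz, and its values are within $2\sigma_i$ of $1/2$. Let $V_m$ and $R_m$ be the minimax values of this game.

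**Lemma 8.** *$R_m(T)\ge mU/2$.*

*Proof.* Suppose that an algorithm has regret at most $\rho>0$ on all windows of size $T$, and hence on all shorter windows. Put $a=(0,0)$, $u=(1,0)$ and $\lambda=2\rho/T$. For a string $h$ of losses, define
$$\Phi(h)=\sum_{t\le|h|}\big(f_t(x_t)-f_t(a)\big)-\lambda|h|.$$
Let $h^*$ maximize $\Phi$ over the finitely many strings of length at most $T$, including the empty string. Then $0\le\Phi(h^*)\le\rho-\lambda|h^*|$, so $|h^*|\le T/2$. Every continuation $h$ of length at most $T/2$ thus has a nonnegative deficit
$$D(h)=\Phi(h^*)-\Phi(h^*h)\ge0.$$

A *block of type $i$* consists of $n_i$ losses of that type. Call it *good* if its signs sum to at least $3\sqrt{n_i}$. On a good block,
$$\sum_t\big(f_t(a)-f_t(u)\big)\ge3\sigma_i\sqrt{n_i}-2c_in_i=B_i.$$
With independent uniform signs, a block is good with probability at least $1/\Lambda$. This follows from the central limit theorem for large $m$, since a standard normal variable exceeds $3$ with probability greater than $0.0013$.

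Under uniform signs, $a$ minimizes the expected loss, because $z_i\le\theta$. Appending a random block of type $i$ to $h$ therefore gives an expected deficit of at most $D(h)+\lambda n_i$. As long as deficits are nonnegative, some good block gives a deficit of at most $\Lambda(D(h)+\lambda n_i)$.

Starting from the empty continuation, append in this way $k_1$ good blocks of type $1$, then $k_2$ of type $2$, and so on. Note that
$$\sum_ik_in_i\Lambda^{2k_i}=T\sum_ik_i\Lambda^{-2k_i}\le T/2.$$
In particular, the total length is at most $T/2$. The contribution of a block of type $i$ to the deficit bound is multiplied by $\Lambda$ at most $\sum_{j\ge i}k_j\le2k_i$ times. The final continuation $h$ thus has $D(h)\le\lambda T/2=\rho$.

On the window occupied by $h$, the regret against $u$ is at least
$$\sum_ik_iB_i+\lambda|h|-D(h)\ge mU-\rho.$$
Hence $\rho\ge mU-\rho$. ∎

**Lemma 9.** *$V_m(T)\le CU$. Moreover, there is a constant $C_m$ with $V_m(T')\le C_m\log T'$ for all $T'\ge2$.*

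*Proof.* Let $i_t$ be the type in round $t$, and let $\mathbf e_i$ be the $i$-th unit vector. Put
$$\gamma_t=c_{i_t}\mathbf e_{i_t},\qquad\Gamma_t=\sum_{s\le t}\gamma_s,\qquad Q_t=\|\Gamma_t\|_1,\qquad\omega=\frac{\Gamma_T}{\|\Gamma_T\|},$$
$$G=\max_{t\le T}\big(\|\Gamma_t\|-\langle\omega,\Gamma_t\rangle\big).$$
The number $G\in[0,T]$ measures how much the direction of $\Gamma_t$ turns. The learner plays $(\theta_t,\theta_ty_t)$, where $y_t$ and $\theta_t$ are chosen as follows.

*The direction.* Let $y_t$ be produced by projected gradient ascent on the unit ball for the rewards $\langle y,\gamma_t\rangle$, with the constant stepsize $2/(\bar c\sqrt T)$, where $\bar c=BT^{-3/4}\ge c_i$. The usual telescoping argument [19, 9] bounds its regret on every subinterval by $2\bar c\sqrt T\le1$. Splitting the horizon at the time that attains $G$ gives
$$\sum_t\langle y_t,\gamma_t\rangle\ge\|\Gamma_T\|+G-2.$$
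Define $g_t(\theta)=f_t(\theta,\theta y_t)$. For every $(\theta,z)\in X_m$,
$$\sum_t\big(g_t(\theta)-f_t(\theta,z)\big)=\langle z,\Gamma_T\rangle-\theta\sum_t\langle y_t,\gamma_t\rangle\le2-\theta G. \tag{12}$$

*The radius.* On $[0,1]$ we have $g_t''=2c_{i_t}$ and $|g_t'|\le2\sigma_{i_t}$. For each $D\in\{1,\frac12,\frac14,\dots,\frac1T\}$, put $A=B/D^2$. Run projected gradient descent on $[0,D]$ with stepsizes $1/(2(Q_t+A))$, as in [3]. For $\theta\in[0,D]$, its iterates $\vartheta_t$ satisfy
$$g_t(\vartheta_t)-g_t(\theta)\le(Q_{t-1}+A)(\vartheta_t-\theta)^2-(Q_t+A)(\vartheta_{t+1}-\theta)^2+\frac{\sigma_{i_t}^2}{Q_t+A}.$$
Its regret is thus at most $B+\Sigma_D$, where $\Sigma_D=\sum_t\sigma_{i_t}^2/(Q_t+A)$.

Obtain $\theta_t$ by combining these learners through Lemma 3, with a uniform prior and $\eta=1/(2B)$. This costs $2B\log(1+\log_2T)\le CmB$.

Given a comparator $(\theta,z)$, take the smallest grid value $D\ge\theta$. Either $\theta>D/2$ or $D=1/T$, and in both cases $\theta G\ge DG/2-1$. By (12), the regret against $(\theta,z)$ is at most
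$$CmB+\Sigma_D-DG/2. \tag{13}$$

*Bounding $\Sigma_D$.* We have
$$\big\|\Gamma_t-\|\Gamma_t\|\omega\big\|^2=2\|\Gamma_t\|\big(\|\Gamma_t\|-\langle\omega,\Gamma_t\rangle\big)\le2GQ_t.$$
Hence $\Gamma_{t,i}\le\psi_i(Q_t)$ for all $t$, where $\psi_i(x)=\omega_ix+\sqrt{2Gx}$. The weights $1/(Q_t+A)$ decrease, so summation by parts gives
$$\sum_t\frac{\Gamma_{t,i}-\Gamma_{t-1,i}}{Q_t+A}\le\int_0^{Q_T}\frac{\psi_i'(x)}{x+A}\,dx\le\omega_i\log\Big(1+\frac{Q_T}A\Big)+\frac\pi2\sqrt{\frac{2G}A}.$$
Multiply by $B_i$ and sum over $i$. With $\xi=Q_T/B$, we get
$$\Sigma_D\le\sum_iB_i\omega_i\log(1+\xi)+\pi D\sqrt{2BG}\le\sum_iB_i\omega_i\log(1+\xi)+\frac{DG}2+\pi^2B. \tag{14}$$

Split the remaining sum in two. Among the indices with $\Lambda^{8k_i}\ge\xi$, if there are any, let $k_*$ be the smallest $k_i$. Then $\log(1+\xi)\le Ck_*$, and the corresponding $B_i$ sum to at most $2U/k_*$. These indices contribute at most $CU$. For every other index,
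$$\omega_i\le\frac{\sqrt m\,Tc_i}{Q_T}\le\frac{\sqrt m\,\Lambda^{4k_i}}\xi\le\sqrt{\frac m\xi}.$$
Since $\log(1+\xi)\le\sqrt\xi$, these indices contribute at most $2B\sqrt m$. The terms $DG/2$ in (13) and (14) cancel, and $mB\le U$. This proves the first claim.

*Other horizons.* Use only the radius learner with $D=1$, and take $y_1=0$ and $y_t=\Gamma_{t-1}/\|\Gamma_{t-1}\|$. For $t\ge2$,
$$\|\Gamma_t\|-\|\Gamma_{t-1}\|-\langle y_t,\gamma_t\rangle\le\frac{\|\gamma_t\|^2}{2\|\Gamma_{t-1}\|}.$$
Both $Q_t$ and $\|\Gamma_t\|$ are at least $t\min_ic_i/\sqrt m$. Over $T'$ rounds, both $\Sigma_1$ and the left side of (12) are therefore at most $C_m\log T'$. ∎

#### Proof of Theorem 3

Choose $m_1<m_2<\cdots$ inductively. Let $T_l$, $U_l$ and $\bar\sigma_l=\max_i\sigma_i$ be the parameters of $\mathcal G_{m_l}$, and put $T_0=1$. We require
$$\sum_{j<l}V_{m_j}(T_l)\le U_l,\qquad4\bar\sigma_lT_{l-1}\le2^{-l}.$$
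Both conditions hold when $m_l$ is large enough, by Lemma 9 and $U_l\asymp\log^2T_l$.

Let $X=\prod_l2^{-l}X_{m_l}$, which is a compact convex subset of $\ell^2$. Let $\mathcal F$ consist of the losses of all the games $\mathcal G_{m_l}$, each applied to its own rescaled factor. These losses take values in $[0,1]$ and have Lipschitz constants at most $2^{l+1}\bar\sigma_l\le1$.

Restricting the stream to one factor gives $R(T_l)\ge m_lU_l/2$ by Lemma 8. Running a separate algorithm in each factor gives
$$V(T_l)\le\sum_jV_{m_j}(T_l)\le U_l+CU_l+\sum_{j>l}4\bar\sigma_jT_l\le CU_l.$$
The losses have no common minimizer, so $V(T_l)>0$. Since $m_l\asymp\log\log T_l$, the theorem follows. ∎

### D  Optimality for Every Rate

#### Proof of Theorem 4

*The game.* Partition $\{0,\dots,d\}$ into *plateaus*, the maximal intervals on which $\lfloor\log_2r(k)\rfloor$ is constant. For a plateau $I=[a,a']$, put $U_I=r(a')<2r(a)$. For every $b$, a geometric sum gives
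$$\sum_{I:\ \min I\le b}U_I\le4r(b). \tag{15}$$
For $k\in I$, put $K_k=a'-k+1$, so that $w(k)\le U_I/K_k$. Call $k$ *active* if $K_k\le|I|/3$. An active $k$ satisfies $k\ge a+2K_k$. The inactive indices of $I$ have total weight at most $3U_I$. By (15),
$$\sum_{k\text{ active}}w(k)\ge r^*(d)-13r(d). \tag{16}$$

An action has one coordinate $x_k\in[0,1]$ for each active $k$. With $\chi(y)=y+y^2$, the two losses are
$$f^0(x)=\sum_{k\text{ active}}w(k)2^{-k}\chi(x_k),\qquad f^1(x)=\sum_{k\text{ active}}w(k)\chi(1-x_k).$$
We call them zeros and ones. Each has minimum $0$.

*Regret with rolling window.* Suppose that an algorithm has regret at most $\rho$ on windows of size $2^d$. On a stream of zeros, it plays in some round an action with $f^0(x)\le\rho2^{-d}$. This action has $\sum_kw(k)x_k\le\rho$. Presenting a one in that round instead shows that $\sum_kw(k)(1-x_k)\le\rho$. By (16),
$$R(2^d)\ge\tfrac12\big(r^*(d)-13r(d)\big).$$
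It remains to prove $V(2^b)\le Cr(b)$ for all $b$, since we can then divide both losses by $C$.

*The learner.* We treat the coordinates separately. The total regret is $\sum_kw(k)\rho_k$, where $\rho_k$ is the regret of coordinate $k$ for the losses $2^{-k}\chi(x)$ and $\chi(1-x)$. Lemma 3 applies to these losses with $\eta=2/9$. Writing $K=K_k$, set
$$L_k=\lceil5\log(16K)\rceil+4,\qquad t_k^-=\lceil2^k/K\rceil,\qquad t_k^+=2L_k2^k.$$
All experts play $1$ in the first $t_k^-$ rounds, at a total loss of at most $4/K$. Afterwards they behave as follows.

- The *default* expert plays $1$ forever if those rounds contained at least $L_k$ ones, and plays $0$ forever otherwise. Its prior weight is $1-1/(2K)$.
- The *delayed* expert plays $0$ through round $t_k^+$ and plays $1$ afterwards. Its prior weight is $1/(4K)$.
- For each $i\ge0$ and $0\le j\le2^i$, a *constant* expert plays $j2^{-i}$. Its prior weight is $4^{-i}/(16K)$.

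The weights sum to at most one. The regret against the default expert is at most $5/K$. The regret against the delayed expert, and against the constant experts $0$ and $1$, is at most $L_k-4$.

Fix $T=2^b$ and a sequence of $T$ losses with $n_0$ zeros and $n_1$ ones.

*Plateaus with $a>b$.* Here $t_k^-\ge2^a>T$, so every coordinate plays $1$ throughout. Such a plateau contributes at most
$$\sum_{k\ge a+2}2U_I2^{b-k}\le2r(a)2^{b-a}.$$
The sequence $r(k)2^{-k}$ is nonincreasing. It falls by at least a factor two across any plateau with an active index, because such a plateau has at least three elements. These plateaus therefore contribute at most $4r(b)$ in total.

From now on we consider plateaus with $a\le b$.

*Coordinates with an interior optimum.* The best fixed value of $x_k$ lies in $(0,1)$ only if $n_1/3<2^{-k}n_0<3n_1$. This holds for at most four values of $k$. For each of them, the total loss is a quadratic with leading coefficient $2^{-k}n_0+n_1\le4\cdot2^{b-k}$. The grid with $i=\max(b-k,0)$ thus contains a point whose loss is within $4$ of the optimum. It follows that $\rho_k\le C(L_k+\max(b-k,0))$.

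We have $w(k)L_k\le CU_I\le Cr(b)$, and (2) gives $w(k)\max(b-k,0)\le r(b)$. These coordinates contribute at most $Cr(b)$.

*Coordinates with optimum $0$ or $1$.* Let $\tau_k$ be the round of the $L_k$-th one, or $T$ if there is no such round. There are four cases.

1. $T\le t_k^-$, or the default value equals the optimum. Then $\rho_k\le9/K_k$.
2. The default value is $1$ and the optimum is $0$. In the first $t_k^-$ rounds, the constant expert $0$ loses at most $4$ and the optimum loses at least $2L_k$. The two agree afterwards, so $\rho_k\le0$.
3. The default value is $0$, the optimum is $1$, and $\tau_k>t_k^+$. In the rounds $(t_k^-,t_k^+]$, the delayed expert loses at most $2L_k$. The optimum loses at least $2\cdot2^{-k}(t_k^+-t_k^--L_k)\ge3L_k-4$. The two agree elsewhere, so $\rho_k\le0$.
4. Otherwise the optimum is $1$ and $t_k^-<\tau_k\le t_k^+$. Comparison with the constant expert $1$ gives $\rho_k\le L_k$.

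In a plateau $I$, the first three cases contribute at most $9U_I\sum_{K\ge1}K^{-2}\le CU_I$.

If case 4 occurs in $I$, let $l$ be the largest such index, and let $k\le l$ be any such index. Since $L_k\ge L_l$,
$$2^l/K_l<\tau_l\le\tau_k\le2L_k2^k.$$
With $g=l-k$ we have $K_k=K_l+g$, and so $2^g\le CK_l(K_l+g)$. This forces $g\le C\log(2K_l)$. Each of these indices contributes at most $U_IL_k/K_k\le CU_I\log(2K_l)/K_l$. Their total contribution is at most $CU_I\log^2(2K_l)/K_l\le CU_I$.

Summing over the plateaus with (15) gives $V(2^b)\le Cr(b)$, as required. ∎
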